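# Model checks for local volatility without a parametric form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single price path on a fixed time interval can refute the hypothesis that the volatility is some Borel function of time and price. Although every realised volatility path is fitted exactly by such a function, the answer is affirmative. The iterated quadratic covariations of any local volatility model satisfy universal polynomial identities. These lead to a test for noisy high frequency data whose size tends to zero without any smoothness assumption. For minimal analytic stochastic volatility models we obtain a dichotomy. If the level sets of the price are totally geodesic for the diffusion metric, no test has asymptotic power above its level, and otherwise our test is consistent. In particular, the Heston and rough Bergomi models can be distinguished from local volatility if and only if their correlation parameter is nonzero.

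**Keywords:** goodness-of-fit test; leverage effect; local volatility; microstructure noise; rough volatility; totally geodesic foliation

## 1. Introduction

In a local volatility model the spot variance of a price $X$ is a deterministic function of time and state, $\sigma_t^2=f(t,X_t)$. Goodness-of-fit tests for such models usually prescribe $f$ up to finitely many parameters (see, e.g., Dette and Podolskij [6] and, for noisy data, Vetter and Dette [18] or Bull [4]). The null hypothesis in [18] thus makes two claims: the volatility is local, and it has a given form. Their simulations show that a Heston model with correlation $-0.5$ is rejected much more often than a misspecified local model. Could it have been rejected on the first claim alone?

At first sight this seems impossible. The test in [18] rests on the pathwise $L^2$ projection of $\sigma^2$ on the hypothetical model. If all functions $f$ are allowed, the residual always vanishes, since one may take $f(t,x)=\sigma_t^2(\omega)$. Marginal distributions do not help either, by the mimicking theorem of Gyöngy [9]. The nonparametric tests we know of therefore restrict $f$. Corradi and Distaso [5] and Aït-Sahalia and Jacod [1] consider functions of the price alone. Podolskij and Rosenbaum [15] consider smooth local volatility, for which price and volatility are locally perfectly correlated.

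To see what remains without such restrictions, put $v=\sigma^2$, $\ell=d[v,X]/d[X]$ and $q=d[v]/dt$. Perfect correlation means $q=\ell^2v$. This relation fails for general $f$, for instance when $f(t,x)$ is a frozen diffusion path in $t$. We will prove, however, that

$$
\frac{d[q,X]}{d[X]}=2\,\frac{d[\ell,v]}{dt}+\ell^3 \tag{1.1}
$$

holds for every Borel function $f$, almost surely on any interval where the terms exist in the sense of Section 3. In the Heston model with volatility of variance $\gamma$ and correlation $\rho$ we have $q=\gamma^2v$ and $\ell=\rho\gamma$. The two sides of (1.1) are then $\rho\gamma^3$ and $\rho^3\gamma^3$. For $0<|\rho|<1$, one set of paths therefore carries the Heston law and is negligible for all local volatility models at once. For $\rho=0$ there is no such set, by the conditioning argument of Hull and White [11].

This paper determines which alternatives are of which kind. Sections 2 and 3 contain the testing problem and the pathwise quantities we need. In Section 4 we state the general form of (1.1), construct the test and classify Markovian alternatives. Section 5 treats fractional volatility, and Section 6 gives examples. The proofs are collected in the Appendix.

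## 2. Testing a nonparametric hypothesis for the volatility

Let

$$
X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1], \tag{2.1}
$$

where $X_0$ is deterministic and $a,\sigma$ are progressively measurable. We always assume that $\int_0^1a_s^2\,ds<\infty$ and $0<\inf_t\sigma_t\le\sup_t\sigma_t<\infty$ almost surely. The observations are

$$
Z_{i/n}=X_{i/n}+U_i,\qquad i=1,\dots,n,
$$

where the $U_i$ are i.i.d., centred, independent of $X$ and have a finite fourth moment. The hypothesis is

$$
H_0:\ \text{there is a Borel function } f \text{ with } \sigma_t^2=f(t,X_t)\ \text{ for a.e. } t,\ \text{a.s.}
$$

For $\Lambda\ge1$, let $\mathcal P_\Lambda$ be the set of laws on $C[0,1]$ of the null models with $a=0$, $|X_0|\le\Lambda$ and $1/\Lambda\le f\le\Lambda$.

We call a model *indistinguishable from $H_0$* if the law of $X$ is a mixture $\int Q_e\,\pi(de)$ of laws of null models. In that case, suppose that tests $\phi_n$ satisfy $\limsup_nE\phi_n\le\alpha$ under every null model. By Fatou's lemma they satisfy the same inequality under the given model. This remains true if the whole path is observed without noise.

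## 3. Iterated covariations and further definitions

We define covariations path by path, using a quantitative form of the regularisation of Russo and Vallois [16]. Throughout, $\varepsilon$ runs through the numbers $2^{-k}$, $k\ge1$, and

$$
\Delta_\varepsilon u_t=u_{t+\varepsilon}-u_t,\qquad
\Delta^2_\varepsilon u_t=u_{t+2\varepsilon}-2u_{t+\varepsilon}+u_t,\qquad
\langle u,w\rangle^\varepsilon_t=\varepsilon^{-1}\Delta_\varepsilon u_t\,\Delta_\varepsilon w_t .
$$

Iterated covariations are indexed by *words*. The letter $x$ is a word, and if $u,w$ are words, so is $\langle u,w\rangle=\langle w,u\rangle$. We abbreviate

$$
v=\langle x,x\rangle,\qquad \dot u=\langle u,x\rangle .
$$

Let $\mathcal W$ be a finite set of words that contains $v$ and, together with $\langle u,w\rangle$, also $u$ and $w$. Fix $\beta\in(0,1/2)$, $M\in\mathbb N$ and a compact interval $J$ of positive length. A continuous path $(x_t)$ is *regular on $J$* if there are functions $(u_t)_{t\in J}$, $u\in\mathcal W\setminus\{x\}$, with the following two properties.

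**(R1)** For $u\ne x$ and $s,t\in J$ we have $|u_t|\le M$ and $|u_t-u_s|\le M|t-s|^\beta$. Moreover, $v_t\ge1/M$.

**(R2)** If $\langle u,w\rangle\in\mathcal W$, $s\le t$ and $s,t+\varepsilon\in J$, then

$$
\Big|\int_s^t\big(\langle u,w\rangle_r^\varepsilon-\langle u,w\rangle_r\big)\,dr\Big|\le M\varepsilon^{1/4},
\qquad
\int_s^t\big(\langle u,w\rangle^\varepsilon_r\big)^2dr\le M .
$$

By induction on the words, the path on any subinterval determines these functions there. By the Arzelà–Ascoli theorem, the regular paths form a closed set in the supremum norm, and on this set the functions depend continuously on the path.

The central quantity of the paper is

$$
K(u,w)=v^2\big\{\langle\langle u,w\rangle,x\rangle-\langle\dot u,w\rangle-\langle\dot w,u\rangle\big\}
+v\big\{\dot u\,\langle v,w\rangle+\dot w\,\langle v,u\rangle\big\}-\dot u\,\dot w\,\dot v . \tag{3.1}
$$

By the chain rule, (1.1) is the equation $K(v,v)=0$. We use two types of sets of paths.

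*Type I.* Let $\beta=2/5$, let $u,w\ne x$ be words, and let $\mathcal W$ contain all words in (3.1). The set consists of the paths that are regular on $J$ and satisfy $|K(u,w)|\ge1/M$ on $J$.

*Type II.* Let $\mathcal W=\{x,v\}$, and let $\beta$ and $\mu\in(0,2\beta)$ be rational. The set consists of the paths that are regular on $J$ and satisfy

$$
\Big|\int_s^t\Delta_{2\varepsilon}v_r\,\Delta^2_\varepsilon x_r\,dr\Big|\ge(t-s)\,\varepsilon^{1/2+\mu} \tag{3.2}
$$

whenever $\varepsilon\le1/M$, $t-s\ge\varepsilon^{1/M}$ and $s,t+2\varepsilon\in J$.

Sets of both types are closed, and their defining conditions are inherited by subintervals of $J$. There are countably many such sets for which $J\subset[0,1]$ has rational endpoints. We enumerate them, write $\mathcal R_k$ for the union of the first $k$, and put $\mathcal R=\bigcup_k\mathcal R_k$.

## 4. A consistent test and the alternatives it detects

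The first result says that no local volatility model charges $\mathcal R$.

**Theorem 1.** *Under $H_0$ we have $P(X\in\mathcal R)=0$. In particular, almost surely $K(u,w)$ vanishes on every interval on which the path is regular with $\beta=2/5$ for the words in (3.1).*

Nothing is assumed about $f$ beyond measurability, and the event that the path is regular may have any probability.

To turn this into a test, we recover the path by local averages as in [18]. With $m_n=\lceil\sqrt n\rceil$, set

$$
\hat X_{k/n}=\frac1{m_n}\sum_{j=1}^{m_n}Z_{(k+j)/n}
$$

for the multiples $k$ of $m_n$ in $[0,n-m_n]$. Interpolate linearly, and keep $\hat X$ constant after the last of these points. Let $\eta_n=n^{-1/10}$, and let $\operatorname{dist}$ refer to the supremum norm. Define $k_n$ as the largest $k\le n$ with

$$
\sup_{P\in\mathcal P_k}P\big(\operatorname{dist}(X,\mathcal R_k)\le2\eta_n\big)\le1/k . \tag{4.1}
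$$

The value $k=1$ always qualifies. The test is

$$
\phi_n=I\{\operatorname{dist}(\hat X,\mathcal R_{k_n})\le\eta_n\}.
$$

**Theorem 2.** *Under $H_0$ we have $E\phi_n\to0$. For each $\Lambda$, the convergence is uniform over the null models in which $|X_0|$, $|a|$, $f$, $1/f$ and $EU_1^4$ are bounded by $\Lambda$. In every model (2.1) with $P(X\in\mathcal R)=1$ we have $E\phi_n\to1$.*

The test depends neither on the alternative nor on the law of the noise. It should be read as an existence result: we prove that $k_n\to\infty$, but we obtain no rate and make no claim about finite samples.

We now turn to Markovian alternatives. Let $Y=(X,Y^2,\dots,Y^d)$ be a continuous Itô process with deterministic starting point and values in a connected open set $\mathcal E\subset\mathbb R^d$, $d\ge2$. Its drift is almost surely square integrable and otherwise arbitrary, and

$$
d[Y]_t=\Sigma(Y_t)\,dt, \tag{4.2}
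$$

where $\Sigma$ is real analytic and positive definite on $\mathcal E$.

For smooth functions on $\mathcal E$ put $\langle u,w\rangle=\nabla u^T\Sigma\nabla w$, and let $x$ be the first coordinate. Every word then becomes an analytic function, and so does $K(u,w)$. We call the model *minimal* if the gradients of the words span $\mathbb R^d$ at some point, so that no factor is redundant. For $d=2$ it suffices that the spot variance $v=\Sigma_{11}$ is not a function of $x$ alone.

The quantity $K$ has a geometric meaning for the Riemannian metric $\Sigma^{-1}$. Up to a nonvanishing factor, it is the second fundamental form of the level sets of $x$; see (A.6). Formula (3.1) is a relative of the expression of a Hessian through the carré du champ in Bakry *et al.* [2].

**Theorem 3.** *Consider a model of the form (4.2).*

(a) *If $K(u,w)\not\equiv0$ for some words $u,w$, then $P(X\in\mathcal R)=1$, and $\phi_n$ is consistent.*

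(b) *If the level sets of $x$ are totally geodesic for the metric $\Sigma^{-1}$, the model is indistinguishable from $H_0$.*

*For a minimal model, exactly one of these two conditions holds.*

Within the minimal models, the identities $K(u,w)=0$ therefore exhaust the testable content of $H_0$. Any such alternative against which some test has asymptotic power above its level is detected by $\phi_n$ with probability tending to one.

## 5. Fractional alternatives

Sets of type II deal with volatility that is not a semimartingale. Suppose that $a$ has bounded paths and

$$
\sigma_t^2=F(t,B_t^H),\qquad B^H_t=\int_0^t(t-s)^{H-1/2}\,dB_s, \tag{5.1}
$$

where $H\in(0,1)\setminus\{1/2\}$ and $B$ is a Brownian motion with $[B,W]_t=\rho t$, $|\rho|\le1$. The function $F$ is positive and continuous on $[0,1]\times\mathbb R$, and on $(0,1]\times\mathbb R$ it is $C^2$ with $\partial_yF\ne0$. This includes the rough Bergomi model of Bayer *et al.* [3] with a smooth forward variance curve.

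**Theorem 4.** *In the model (5.1), $P(X\in\mathcal R)=1$ if $\rho\ne0$. If $\rho=0$, the model is indistinguishable from $H_0$.*

The reason differs from the Markovian case. Under $H_0$, a volatility increment depends on the price only through the two endpoints of the time window. Under (5.1) it also responds to the midpoint, with a coefficient proportional to $\rho(2-2^{H+1/2})$. This coefficient vanishes at $H=1/2$, which is why semimartingale volatility requires the finer quantity (3.1).

## 6. Examples

Let the variance stay positive and satisfy $dv_t=b_t\,dt+\nu(v_t)\,dB_t$ with $d[B,W]_t=\rho(v_t)\,dt$. Here $\nu>0$ and $\rho\in(-1,1)$ are analytic functions on $(0,\infty)$. The model $Y=(X,v)$ is minimal. Inserting $\langle v,v\rangle=\nu^2$ and $\dot v=\rho\nu\sqrt v$ into (3.1) gives

$$
K(v,v)=\nu^3v^{3/2}\big\{\rho(1-\rho^2)-2v\rho'\big\}. \tag{6.1}
$$

By (A.6), the level sets are geodesic exactly when (6.1) vanishes identically.

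### 6.1. Constant correlation

For constant $\rho$, the model can be distinguished from $H_0$ if and only if $\rho\ne0$, whatever $\nu$ and $b$ are. This covers lognormal volatility, the $3/2$ model and the Heston model under Feller's condition. In particular, the Heston alternative simulated in [18] can be rejected without postulating any form of the local volatility.

### 6.2. General coefficients

Leverage alone does not decide the question. The expression (6.1) vanishes identically precisely for

$$
\rho(v)=\frac{\kappa\sqrt v}{\sqrt{1+\kappa^2v}},\qquad\kappa\in\mathbb R .
$$

For $\kappa\ne0$ these models have leverage at all times and are still indistinguishable from $H_0$. Conversely, if $\rho=0$ and $\nu=\nu(x,v)$, then $K(v,v)=v^3\partial_x(\nu^2)$. Such a model has no leverage, but it is detected as soon as $\nu$ depends on the price.

## Appendix: Proofs

Constants that do not depend on $\varepsilon$ are denoted by $C$, and $\varphi_\lambda$ is the centred normal density with variance $\lambda$. We call a function on $\mathbb R^2$ *$\beta$-parabolic* if it is bounded and

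$$
|u(t,x)-u(s,y)|\le C\big(|t-s|^{1/2}+|x-y|\big)^{2\beta}.
$$

Three standard facts will be used.

**(F1)** For Borel $f$ with values in $[1/\Lambda,\Lambda]$, the one-dimensional martingale problem for $\frac12f\partial_x^2$ has a unique solution $P^f_{s,x}$ from every starting point (Stroock and Varadhan [17], Exercises 7.3.2 and 7.3.3). Consequently, these laws form a strong Markov family for the right-continuous filtration, and Blumenthal's zero–one law holds.

**(F2)** Let the driftless martingale problem for a bounded, uniformly elliptic matrix $\Sigma(t,y)$ be well posed. Suppose that, up to a stopping time $\theta$, an Itô process $Y$ has diffusion matrix $\Sigma(t,Y_t)$ and an almost surely square integrable drift. Then $P(Y\in\cdot\,,\theta\ge1)$ is absolutely continuous with respect to the driftless solution with the same starting point. To see this, stop also when the integrated squared drift reaches $N$, remove the drift by Girsanov's theorem, continue with a driftless solution, and let $N\to\infty$.

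**(F3)** If $f\ge1/M$ is $\beta$-parabolic, then $P^f$ has a continuous transition density $g$, and for $0<t-s\le1$,

$$
\big|g(s,x;t,y)-\varphi_{(t-s)f(s,x)}(y-x)\big|\le C(t-s)^\beta\varphi_{C(t-s)}(y-x).
$$

This is the parametrix estimate (Friedman [8], Chapter 1). Freezing the coefficient at $(s,x)$ instead of $(t,y)$ changes the Gaussian term by an amount of the same order.

Under $H_0$, let $f_\Lambda$ be $f$ truncated to $[1/\Lambda,\Lambda]$, and let $\theta_\Lambda$ be the first time at which $\int_0^t|f-f_\Lambda|(s,X_s)\,ds$ becomes positive. By our standing assumptions and (F2),

$$
P(\theta_\Lambda\ge1)\to1\quad(\Lambda\to\infty),\qquad
P(X\in\cdot\,,\theta_\Lambda\ge1)\ll P^{f_\Lambda}_{0,X_0}. \tag{A.1}
$$

**Lemma 1.** (a) *Let $\zeta^\varepsilon_r$ be jointly measurable and $\mathcal F_{r+2\varepsilon}$-measurable, with $E[\zeta_r^\varepsilon|\mathcal F_r]=0$ and $E(\zeta_r^\varepsilon)^2\le C$. Then, for every $c<1/2$, almost surely $\sup_{s,t}|\int_s^t\zeta_r^\varepsilon\,dr|=O(\varepsilon^c)$.*

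(b) *If $u,w$ are Itô processes with bounded coefficients and $\langle u,w\rangle=d[u,w]/dt$, then almost surely (R2) holds for some $M$.*

**Proof.** Write $\int_0^t\zeta_r^\varepsilon\,dr=\int_0^{2\varepsilon}\sum_{j:\,r+2j\varepsilon\le t}\zeta^\varepsilon_{r+2j\varepsilon}\,dr$. For fixed $r$, the sums form a martingale with at most $1/\varepsilon$ terms. By the inequalities of Doob and Minkowski, the supremum in (a) has $L^2$ norm $O(\varepsilon^{1/2})$. The Borel–Cantelli lemma gives (a).

For (b), the variable $\langle u,w\rangle_r^\varepsilon-\varepsilon^{-1}\int_r^{r+\varepsilon}\langle u,w\rangle_s\,ds$ has bounded moments, and its conditional mean given $\mathcal F_r$ is $O(\varepsilon^{1/2})$. Part (a) and Fubini's theorem give the first inequality in (R2). The second follows from (a) because $(\langle u,w\rangle_r^\varepsilon)^2$ has bounded conditional mean and bounded variance. ∎

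Fix all parameters of a set of type I or II except the interval, and denote the set by $A(J)$. The next lemma replaces a Borel coefficient by a Hölder continuous one. At the same time it turns all covariations into functions of time and state.

**Lemma 2.** *Suppose that some law in $\mathcal P_\Lambda$ charges $A(J)$. Then there are $t_0<t_1$, a point $x_0$ and $\beta$-parabolic functions $u(t,x)$, $u\in\mathcal W\setminus\{x\}$, with $1/M\le v\le M$, such that the event*

$$
X\in A([t_0,t_1]),\qquad u_t=u(t,X_t)\ \text{ for all } t\in[t_0,t_1],\ u\in\mathcal W\setminus\{x\} \tag{A.2}
$$

*has positive probability under $P^v_{t_0,x_0}$.*

**Proof.** Let $f$ be the coefficient of the given law. Divide $J$ into $N$ equal intervals $J_i$ with left endpoints $s_i$. By the Markov property, the probability of $A(J)$ is at most $\prod_i\sup_xP^f_{s_i,x}(A(J_i))$. For large $N$, one of the factors exceeds $7/8$. Hence there are an interval $[t_0,t_2]$ and a point $x_0$ such that $P(A)>7/8$, where $P=P^f_{t_0,x_0}$ and $A=A([t_0,t_2])$. Let $t_1=(t_0+t_2)/2$ and

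$$
G=\big\{(t,x)\in[t_0,t_1]\times\mathbb R:\ P^f_{t,x}\big(A([t,t_2])\big)>3/4\big\}.
$$

Consider the variable that equals $u_t$ if the path is regular on $[t,t+1/k]$ for some $k$, and zero otherwise. It is measurable with respect to the germ $\sigma$-field at $t$. For $(t,x)\in G$, Blumenthal's law therefore gives a number $u(t,x)$ such that $u_t=u(t,x)$ holds $P^f_{t,x}$-almost surely on $A([t,t_2])$. These numbers satisfy $|u|\le M$ and $v\ge1/M$.

We show that $u$ is Hölder continuous on $G$. Take $(t,x),(t',x')\in G$ with $t\le t'$, and put $r=|t-t'|^{1/2}+|x-x'|$ and $h=4\Lambda^2r^2$. Run independent solutions from the two points, and let the second follow the first from their first meeting after time $t'$. By uniqueness, this does not change its law.

The expected distance of the two solutions at time $t'$ is at most $\sqrt\Lambda\,r$. Until they meet, their difference is a martingale whose quadratic variation grows at rate at least $2/\Lambda$. By a time change and the reflection principle, the probability that they have not met by time $t'+h$ is at most $\Lambda r/\sqrt{\pi h}<1/2$.

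Suppose that $t'+h<t_2$. With positive probability, the two paths then belong to $A([t,t_2])$ and $A([t',t_2])$, respectively, and coincide on $[t'+h,t_2]$. They share the value $u_{t'+h}$, so (R1) gives

$$
|u(t,x)-u(t',x')|\le2M(h+r^2)^\beta\le Cr^{2\beta}.
$$

If $t'+h\ge t_2$, then $r$ is bounded below and the bound $Cr^{2\beta}$ is trivial. By McShane's extension theorem and truncation, each $u$ extends to a $\beta$-parabolic function on $\mathbb R^2$, with $1/M\le v\le M$.

Finally, $P^f_{t,X_t}(A([t,t_2]))\ge P(A|\mathcal F_t)$. By Doob's inequality, the right-hand side exceeds $3/4$ at all rational times, with probability at least $1-4P(A^c)>1/2$. So with probability greater than $3/8$, the event $A$ occurs and $(t,X_t)\in G$ for all rational $t\in[t_0,t_1]$. On this event, the Markov property and continuity give (A.2) almost surely.

By Lemma 1(b), almost surely on (A.2) we have $f(t,X_t)=v_t=v(t,X_t)$ for a.e. $t\le t_1$. Apply (F2) on $[t_0,t_1]$ with the coefficient $v$, stopping when $\int_{t_0}^t|f-v|(s,X_s)\,ds$ becomes positive. It follows that $P^v_{t_0,x_0}$ charges (A.2) as well. ∎

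**Proof of Theorem 1.** By (A.1), it suffices to derive a contradiction from the conclusion of Lemma 2. We work under $P=P^v_{t_0,x_0}$ and write $u_t=u(t,X_t)$ for all $t$. The letter $x$ corresponds to the function $(t,x)\mapsto x$.

*Sets of type II.* Given $X_r=x$, put $\lambda=v(r,x)$. By (F3) and the Hölder continuity of $v$, the density of $(X_{r+\varepsilon},X_{r+2\varepsilon})$ at $(y,z)$ differs from $\varphi_{\varepsilon\lambda}(y-x)\varphi_{\varepsilon\lambda}(z-y)$ by at most $C\varepsilon^\beta\varphi_{C\varepsilon}(y-x)\varphi_{C\varepsilon}(z-y)$. Under the Gaussian density, $z-2y+x$ is centred and independent of $z$. Hence

$$
\big|E[\Delta_{2\varepsilon}v_r\,\Delta_\varepsilon^2X_r\,|\,\mathcal F_r]\big|\le C\varepsilon^{1/2+2\beta},
\qquad
\|\Delta_{2\varepsilon}v_r\,\Delta_\varepsilon^2X_r\|_2\le C\varepsilon^{1/2+\beta}.
$$

By Lemma 1(a) with $c=\beta$, the integral in (3.2) over $[t_0,t_1-2\varepsilon]$ is almost surely $O(\varepsilon^{1/2+2\beta})$. Since $\mu<2\beta$, this contradicts (3.2).

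*Sets of type I.* Now $\beta=2/5$. Let $\tau$ be the largest $t\in[t_0,t_1]$ such that (R2) and $|K(u,w)|\ge1/M$ hold on $[t_0,t]$. This is a stopping time of the right-continuous filtration, $\{\tau\ge t\}\in\mathcal F_t$, and $P(\tau=t_1)>0$. We proceed in four steps.

*Step 1: the process killed at $\tau$ charges whole horizontal segments.* For $t\in(t_0,t_1)$, the strong Markov property shows that $P(X_t\in dy,\tau\ge t)$ has the density

$$
p(t,y)=g(t_0,x_0;t,y)-E\big[I\{\tau<t\}\,g(\tau,X_\tau;t,y)\big].
$$

We have $g(s,x;t,y)\le C(t-s)^{-1/2}$. By Fubini's theorem, $E[I\{\tau<t\}(t-\tau)^{-1/2}]$ is finite for a.e. $t$. For such $t$, dominated convergence shows that $p(t,\cdot)$ is continuous, and its integral is positive. By countability there are a bounded open interval $I$, a constant $c>0$ and a set $T\subset(t_0,t_1)$ of positive measure such that

$$
p\ge c\quad\text{on } S=T\times I. \tag{A.3}
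$$

*Step 2: covariations are weak limits on $S$.* Let $\langle u,w\rangle$ be any word in $\mathcal W\setminus\{x\}$. Since $\|\langle u,w\rangle_t^\varepsilon\|_4\le C\varepsilon^{-1/5}$, the Cauchy–Schwarz inequality gives

$$
E\int_{t_0}^{t_1}I\{\tau-\varepsilon<t\le\tau\}\big(\langle u,w\rangle_t^\varepsilon\big)^2dt\le C\varepsilon^{1/2-2/5}\to0 .
$$

Together with (R2), this shows that $I\{t\le\tau\}\langle u,w\rangle^\varepsilon_t$ is bounded in $L^2(dt\otimes P)$ and converges weakly to $I\{t\le\tau\}\langle u,w\rangle_t$.

For $\psi\in L^2(S)$, extended by zero, (A.3) allows us to test this convergence against $I\{t\le\tau\}(\psi/p)(t,X_t)$. By the Markov property, the functions $(t,x)\mapsto E^v_{t,x}\langle u,w\rangle_t^\varepsilon$ thus converge weakly in $L^2(S)$ to the function $\langle u,w\rangle$.

For $z\in\mathbb R$, write $y=x+z\sqrt{\varepsilon v(t,x)}$ and $\delta u=u(t+\varepsilon,y)-u(t,x)$. In particular $\delta x=y-x$, and $|\delta u|\le C\varepsilon^{2/5}(1+|z|)$ for every word. Put

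$$
\Gamma_\varepsilon(u,w)(t,x)=\frac1\varepsilon\int_{|z|\le\varepsilon^{-1/4}}\delta u\,\delta w\,\varphi_1(z)\,dz .
$$

By (F3), this differs from $E^v_{t,x}\langle u,w\rangle_t^\varepsilon$ by $O(\varepsilon^{3\beta-1})=O(\varepsilon^{1/5})$, uniformly in $(t,x)$. Therefore

$$
\Gamma_\varepsilon(u,w)\to\langle u,w\rangle\quad\text{weakly in } L^2(S). \tag{A.4}
$$

*Step 3: covariation with $x$ is a derivative.* We claim that if $u\ne x$ and $\dot u\in\mathcal W$, then for a.e. $t\in T$,

$$
u(t,\cdot)\in C^1(I),\qquad\partial_xu=\dot u/v. \tag{A.5}
$$

This is a local converse to the covariation formula studied by Föllmer *et al.* [7].

For fixed $t$ and $\lambda\in[1/M,M]$, let $\Psi(x,\lambda)=\int u(t+\varepsilon,y)\varphi_{\varepsilon\lambda}(y-x)\,dy$, and let $\bar v=v(t,\cdot)*\varphi_\varepsilon$. Hölder continuity yields

$$
|\partial_\lambda\Psi|+|\bar v-v|\le C\varepsilon^{2/5},\qquad
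|\partial_\lambda\partial_x\Psi|+|\partial_x\bar v|\le C\varepsilon^{-1/10}.
$$

Moreover, $(\partial_x\Psi)(x,v(t,x))$ equals $\Gamma_\varepsilon(u,x)/v$ up to an exponentially small truncation error. Consequently,

$$
\frac{d}{dx}\Psi\big(x,\bar v(x)\big)=\frac{\Gamma_\varepsilon(u,x)}{v}+O(\varepsilon^{3/10}),
$$

while $\Psi(x,\bar v(x))\to u(t,x)$ uniformly.

Multiply by $\chi(t)\psi(x)$ with $\chi\in L^\infty(T)$ and $\psi\in C_c^\infty(I)$, integrate by parts, and use (A.4). Letting $\psi$ run through a countable dense family, we find that $\dot u/v$ is the weak derivative of $u(t,\cdot)$ on $I$ for a.e. $t\in T$. Since $\dot u/v$ is continuous, (A.5) follows. We remove the exceptional times from $T$.

*Step 4: the product rule.* Let $u,w$ now be the words defining the set of type I. Then (A.5) applies to $u$, $w$, $v$ and $\langle u,w\rangle$. Fix $\chi,\psi$ as above, and put $T_\varepsilon=T\cap(T-\varepsilon)$. The measure of $T\setminus T_\varepsilon$ tends to zero.

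Let $t\in T_\varepsilon$, $x\in\operatorname{supp}\psi$ and $|z|\le\varepsilon^{-1/4}$. For small $\varepsilon$ the point $y$ lies in $I$, so we may differentiate $\delta u$ in $x$ at fixed $z$. As $\partial_xy=1+\dot v\,\delta x/(2v^2)$, we obtain

$$
\partial_x\delta u=\frac{\dot u}{v}(t+\varepsilon,y)\,\partial_xy-\frac{\dot u}{v}(t,x)
=\frac{\delta\dot u}{v}-\frac{\dot u\,\delta v}{v^2}+\frac{\dot u\,\dot v}{2v^3}\,\delta x+O\big(\varepsilon^{4/5}(1+z^2)\big),
$$

where the coefficients are evaluated at $(t,x)$. It follows that $\partial_x\Gamma_\varepsilon(u,w)=L_\varepsilon(u,w)+L_\varepsilon(w,u)+O(\varepsilon^{1/5})$, with

$$
L_\varepsilon(u,w)=\frac{\Gamma_\varepsilon(\dot u,w)}{v}-\frac{\dot u\,\Gamma_\varepsilon(v,w)}{v^2}+\frac{\dot u\,\dot v\,\Gamma_\varepsilon(x,w)}{2v^3}.
$$

Integrate against $I_{T_\varepsilon}\chi\psi$, move the derivative to $\psi$, and let $\varepsilon\to0$. The test functions converge strongly in $L^2(S)$, so (A.4) applies to each term. Using (A.5) for the word $\langle u,w\rangle$, we arrive at

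$$
\frac{\langle\langle u,w\rangle,x\rangle}{v}
=\frac{\langle\dot u,w\rangle+\langle\dot w,u\rangle}{v}
-\frac{\dot u\,\langle v,w\rangle+\dot w\,\langle v,u\rangle}{v^2}
+\frac{\dot u\,\dot w\,\dot v}{v^3}
$$

almost everywhere on $S$. This says that $K(u,w)=0$ a.e. on $S$. On the other hand, $|K(u,w)(t,X_t)|\ge1/M$ for $t\le\tau$. By (A.3), this forces $|K(u,w)|\ge1/M$ a.e. on $S$, a contradiction. ∎

The passage to discrete data relies on compactness. The stability of the Markov property used here goes back to Kellerer [13] and was developed for diffusions by Lowther [14]. The coupling is the one used by Hobson [10].

**Lemma 3.** *The set $\mathcal P_\Lambda$ is weakly compact.*

**Proof.** Tightness follows from Kolmogorov's criterion. Let $P_j\in\mathcal P_\Lambda$, with coefficients $f_j$, converge weakly to $P$. By uniform integrability, under $P$ the process $X$ is a martingale, $X_t^2-t/\Lambda$ is a submartingale and $X_t^2-\Lambda t$ is a supermartingale. Thus $d[X]_t=c_t\,dt$ with $c$ predictable and $1/\Lambda\le c\le\Lambda$.

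Let $\psi$ be bounded and $1$-Lipschitz, and let $s<t$. Start the coupling from the proof of Lemma 2 at $(s,x)$ and $(s,x')$. The difference of the two paths is a martingale of constant sign, so $x\mapsto E^{f_j}_{s,x}\psi(X_t)$ is $1$-Lipschitz. A subsequence of these functions converges locally uniformly to some $\bar\psi$, and in the limit $E_P[\psi(X_t)|\mathcal F_s]=\bar\psi(X_s)$. Hence $P$ is Markov.

For a.e. $s$, the variable $c_s=\lim_{h\downarrow0}h^{-1}E_P[(X_{s+h}-X_s)^2|\mathcal F_s]$ is therefore almost surely a function of $X_s$. Let $f$ be the conditional expectation of $c$ given $(s,X_s)$ under $ds\otimes P$. Then $c_s=f(s,X_s)$ almost everywhere, so $P\in\mathcal P_\Lambda$. ∎

**Proof of Theorem 2.** For fixed $k$, the left-hand side of (4.1) tends to zero. Otherwise, Lemma 3 and the portmanteau theorem would give $P\in\mathcal P_k$ and $c>0$ with $P(\operatorname{dist}(X,\mathcal R_k)\le\eta)\ge c$ for all $\eta>0$. As $\mathcal R_k$ is closed, this contradicts Theorem 1. Hence $k_n\to\infty$.

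The paths of $X$ are $2/5$-Hölder continuous, so they contribute $O_p(n^{-1/5})$ to $\|\hat X-X\|_\infty$. The probability that one of the noise averages exceeds $\eta_n/2$ in modulus is at most $C(n/m_n)m_n^{-2}\eta_n^{-4}=O(n^{-1/10})$. Therefore $\|\hat X-X\|_\infty\le\eta_n$ with probability tending to one, uniformly over the bounded classes in the theorem. On this event,

$$
I\{X\in\mathcal R_{k_n}\}\le\phi_n\le I\{\operatorname{dist}(X,\mathcal R_{k_n})\le2\eta_n\}.
$$

The left inequality proves consistency. Once $k_n\ge\Lambda$, the event on the right has probability at most $1/k_n$ under every law in $\mathcal P_\Lambda$. Together with (A.1), this gives $E\phi_n\to0$ under $H_0$.

In the bounded classes, the law of $X$ has a density with respect to a member of $\mathcal P_\Lambda$ whose second moment is at most $\exp(\Lambda^3)$. Uniformity follows from the Cauchy–Schwarz inequality. ∎

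For the negative results, absolute continuity with respect to a mixture is enough.

**Lemma 4.** *Suppose that the law $Q$ of $X$ is absolutely continuous with respect to $\int P_e\,\pi(de)$, where $P_e\in\bigcup_\Lambda\mathcal P_\Lambda$. Then the model is indistinguishable from $H_0$.*

**Proof.** Let $D$ be the density. Then $Q$ is the mixture of the laws $Q_e=D\,P_e/E_{P_e}D$ with mixing measure $(E_{P_e}D)\,\pi(de)$.

Let $L$ be the density process of $Q_e$ with respect to $P_e$. By the Kunita–Watanabe inequality, $d[X,L]=k\,d[X]$ with $\int k^2\,d[X]<\infty$. By Girsanov's theorem (Jacod and Shiryaev [12], Theorem III.3.11), under $Q_e$ the process $X$ keeps its quadratic variation and acquires the drift $(k/L_-)\,d[X]/dt$. This drift is square integrable, because $\inf_tL_t>0$ holds $Q_e$-almost surely. Thus $Q_e$ is the law of a null model. ∎

**Proof of Theorem 3.** We start with the geometry. The vector field $\Sigma\nabla x/v$ maps the function $x$ to $1$. By the flow-box theorem, every point has a chart $(x,\xi)$, onto the product of an interval and a ball in $\mathbb R^{d-1}$, in which this field is $\partial_x$. We call such a chart *adapted*. In it, $\langle x,\xi^i\rangle=0$, and with $h^{ij}=\langle\xi^i,\xi^j\rangle$ we have

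$$
\langle u,w\rangle=v\,\partial_xu\,\partial_xw+\sum_{i,j}h^{ij}\,\partial_iu\,\partial_jw,\qquad\dot u=v\,\partial_xu .
$$

Substitution in (3.1) gives

$$
\frac{K(u,w)}{v^3}=\partial_x\langle u,w\rangle-\langle\partial_xu,w\rangle-\langle u,\partial_xw\rangle-\partial_xu\,\partial_xw\,\partial_xv
=\sum_{i,j}(\partial_xh^{ij})\,\partial_iu\,\partial_jw. \tag{A.6}
$$

The metric is $dx^2/v+\sum h_{ij}\,d\xi^id\xi^j$, where $(h_{ij})=(h^{ij})^{-1}$. The second fundamental form of a level set of $x$ is $\pm\frac12\sqrt v\,\partial_xh_{ij}$. So the level sets are totally geodesic if and only if $\partial_xh=0$ in all adapted charts, and then every $K(u,w)$ vanishes.

Conversely, in a minimal model the gradients of the words span $\mathbb R^d$ on a dense set, by analyticity. If $K$ vanishes for all words, (A.6) gives $\partial_xh=0$ on that set, and hence everywhere. This proves the last assertion of the theorem.

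(a) By (A.6), we have $u,w\ne x$. The path of $Y$ stays in a compact subset of $\mathcal E$, so it suffices to argue on the event that it stays in a fixed one. By (F2), we may replace $Y$ by a driftless diffusion whose matrix is smooth, uniformly elliptic, constant outside a bounded set and equal to $\Sigma$ near that compact set.

Along this diffusion, every word is an Itô process with bounded coefficients, and $d[u(Y),w(Y)]=\langle u,w\rangle(Y)\,dt$. By Kolmogorov's criterion and Lemma 1(b), $X$ is almost surely regular on $[0,1]$ with $\beta=2/5$ and some $M$. The zero set of the analytic function $K(u,w)$ is Lebesgue null, and $Y_{1/2}$ has a density. Therefore $K(u,w)(Y_t)$ is almost surely bounded away from zero on a rational interval around $1/2$. So $X$ lies in a set of type I.

(b) Now $h=h(\xi)$ in every adapted chart. Cover $\mathcal E$ by countably many adapted charts. After shrinking them, we may assume that $v(x,\xi)$ and $h(\xi)$ extend to smooth, uniformly positive definite functions on $\mathbb R^d$ and $\mathbb R^{d-1}$ that are constant outside bounded sets.

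On the intersection of two charts, both $\xi$ and $\xi'$ are annihilated by $\partial_x$. The intersection is therefore covered by countably many open sets $O$ on which $\xi'=\Phi(\xi)$. We extend each such $\Phi$ to a Borel map on $\mathbb R^{d-1}$.

An *itinerary* consists of an integer $N$, charts $V_1,\dots,V_N$ with $Y_0\in V_1$, and sets $O_i\subset V_i\cap V_{i+1}$ as above, with maps $\Phi_i$. A path follows the itinerary if it stays in $V_i$ during $[(i-1)/N,i/N]$ for $i\le N$, and lies in $O_i$ at time $i/N$ for $i<N$. There are countably many itineraries, and every continuous path in $\mathcal E$ from $Y_0$ follows one of them.

Fix an itinerary, and write $\xi_i,v_i,h_i$ for the quantities belonging to $V_i$. With independent Brownian motions $B'$ and $W'$, solve

$$
d\Xi_t=h_i^{1/2}(\Xi_t)\,dB'_t,\qquad dX'_t=\sqrt{v_i(X'_t,\Xi_t)}\,dW'_t
$$

on the $i$th time interval. Start from $X'_0=X_0$ and $\Xi_0=\xi_1(Y_0)$, and replace $\Xi$ by $\Phi_i(\Xi)$ at time $i/N$. The solution is pathwise unique, and $\Xi$ is independent of $W'$. Conditionally on $\Xi$, the process $X'$ is thus a driftless local volatility model with $f(t,x)=v_i(x,\Xi_t)$. Its law is a mixture of members of some $\mathcal P_\Lambda$.

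Until $Y$ first departs from the itinerary, Itô's formula shows that $(X,\xi_i(Y))$ solves the same system with an additional square integrable drift. Apply the argument of (F2) to this system. On the event that the itinerary is followed, the law of $X$ is then absolutely continuous with respect to that of $X'$. Averaging over all itineraries with positive weights and applying Lemma 4 completes the proof. ∎

**Proof of Theorem 4.** Let $\rho=0$. After stopping, the drift can be removed by a change of measure that leaves $B$ and the new driving Brownian motion independent. In the driftless model, the volatility is a deterministic function of time given $B$. Hence Lemma 4 applies.

Let $\rho\ne0$ and $J=[1/2,1]$. To prove (A.7) below, we may assume by truncation that $a$, $F$ and $1/F$ are bounded, and that the first two derivatives of $F$ are bounded on $J\times\mathbb R$. Put $\kappa=\min(H,1-H)$ and $v=\sigma^2$. Since $\|\Delta_{2\varepsilon}B_r^H\|_p=O(\varepsilon^H)$, in every $L^p$ and uniformly on $J$ we have

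$$
\Delta_{2\varepsilon}v_r=\partial_yF(r,B_r^H)\,\Delta_{2\varepsilon}B_r^H+O(\varepsilon^{H+\kappa}),\qquad
\Delta_\varepsilon^2X_r=\sigma_r\,\Delta_\varepsilon^2W_r+O(\varepsilon^{1/2+\kappa}).
$$

Furthermore,

$$
E[\Delta_{2\varepsilon}B_r^H\,\Delta_\varepsilon^2W_r\,|\,\mathcal F_r]
=\rho\Big(\int_0^\varepsilon-\int_\varepsilon^{2\varepsilon}\Big)s^{H-1/2}\,ds
=\rho\,c_H\,\varepsilon^{H+1/2},\qquad c_H=\frac{2-2^{H+1/2}}{H+1/2}\ne0 .
$$

Apply Lemma 1(a) to the centred main term of the product, and Markov's inequality with the Borel–Cantelli lemma to the integrated absolute remainder. Almost surely and uniformly in $s,t+2\varepsilon\in J$, this yields

$$
\varepsilon^{-H-1/2}\int_s^t\Delta_{2\varepsilon}v_r\,\Delta_\varepsilon^2X_r\,dr
=\rho\,c_H\int_s^t\sigma_r\,\partial_yF(r,B_r^H)\,dr+O(\varepsilon^{\kappa/2}). \tag{A.7}
$$

In the original model, the integrand on the right is continuous and does not vanish on $J$. Choose rational numbers $\beta<\min(H,1/2)$ and $\mu$ with $H<\mu<2\beta$. By Kolmogorov's criterion and Lemma 1(b), the path is regular on $J$ for $\mathcal W=\{x,v\}$ and all large $M$. If $M>4/\kappa$ and $t-s\ge\varepsilon^{1/M}$, the error in (A.7) is $O(\varepsilon^{\kappa/4})(t-s)$. Since $\mu>H$, inequality (3.2) holds for all sufficiently large $M$. Thus $X$ almost surely lies in a set of type II. ∎
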